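# Active Diagnosis with Independently Faulty, Noisy Sensors Read One at a Time: Additive Near-Optimality with Polylogarithmic Budget Overhead

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study budgeted discrete state estimation with $m$ sensors, each subject to its own hidden persistent fault and to non-persistent noise. The faults are independent given the state, and each action reads one sensor. Otherwise the finite, known model is arbitrary. We give a randomized polynomial-time policy that takes $O(T\varepsilon^{-2}\log^6(2nT/\varepsilon))$ actions and comes within an additive $\varepsilon$ of the best adaptive policy with $T$ actions, simultaneously for all $[0,1]$-valued utilities. Here $n$ counts the pairs of a state and a fault mode of a *single* sensor. The bound does not depend on $m$, the noise levels or the fault probabilities. The main step is a polylogarithmic approximation of the best rate at which one faulty sensor can be made to reveal information about the state. We also show that the factor $\varepsilon^{-2}$ is necessary and that, under the randomized Exponential Time Hypothesis, polylogarithmic overhead is unattainable when one action may read arbitrarily many sensors.**

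## I. Introduction

A suspicious reading may come from the system, from a sensor fault that will recur, or from noise that will not. A diagnosis policy must therefore choose among repeating the measurement, checking the same sensor in another configuration, and moving to another sensor. Yong and Ozay [1] formulated active diagnosis with both kinds of error and identified this trade-off between repetition and exploration. We ask whether it can be resolved efficiently, with a guarantee that survives many fault-prone sensors and heavy noise.

*Related Work.* For the prior mass of excluded states, [1] states a greedy guarantee of $1-e^{-1/\zeta}$. With uniform faults and noise, $\zeta$ is bounded by the number of joint fault modes times the number of noise sequences. The argument rests on [2, Prop. 2], to which Fujii and Sakaue give a counterexample [3, App. G.2]. We use no result of [1] or [2].

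Other general guarantees treat noise as part of the hypothesis [4], or require outcomes that are independent given the hypothesis [5]–[7]. The latter bounds also depend on a noise or separation parameter. To apply these results here, the faults must be included in the hypothesis. With $k$ modes per sensor this multiplies the number of hypotheses by $k^m$, so logarithmic factors become at least linear in $m$.

Liang, Mu and Syrgkanis [8] obtain payoff-independent optimality results with persistent biases in Gaussian models. Closest in structure is the work of Lee and Valiant [9] on when to flip an unknown coin again and when to draw a new one. Their lower bound reduces many coins to one through the Hellinger inequality of [10], [11], and our Proposition 1 is a reduction of that kind. Our sensors, however, have arbitrarily many actions and modes, so the remaining one-sensor problem is itself a general adaptive design problem with a nuisance parameter.

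*Contributions.* We approximate that one-sensor problem within a polylogarithmic factor (Theorem 1). The approximation has to be multiplicative, because many sensors that each reveal almost nothing can together determine the state.

When faults are conditionally independent and each action reads one sensor, this yields a polynomial-time policy with additive error $\varepsilon$ and budget overhead $\varepsilon^{-2}\operatorname{polylog}(nT/\varepsilon)$ (Theorem 2). To our knowledge, no earlier guarantee for general finite sensor models is independent of both the number of faulty sensors and the noise. Propositions 2 and 3 give limits on improving it.

Several ingredients are adapted from elsewhere: reward per expected step from Gittins [12], entropy as a bound on the length of a conditioning process from [13], weighted pairs of hypotheses from [4], [6], multilevel telescoping from [14], and the round-or-cut method from [15], run with relaxation steps [16].

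## II. Motivation: Latched and Chattering Contacts

An electrical system has $m$ contacts and two equally likely states. In state $0$, each contact is latched at an independent uniform bit. In state $1$, the contacts chatter, and every reading is a fresh uniform bit.

One reading of a contact says nothing about the state. Two readings of the same contact identify it with probability $3/4$. The faults thus cannot be ignored, but learning all of them takes order $m$ actions. A good policy must learn about a fault only as far as this helps with the state. Section VI shows that the natural greedy rules fail here.

## III. Problem Formulation

All sets are finite. The *hypothesis* is $h=(x,q)\in\mathcal H=\mathcal X\times\mathcal Q$, where $x$ is the state and $q$ collects any faults shared by the whole system. Its prior $\mathbb P[h]$ has entropy $H$, in nats.

The actions are partitioned as $\mathcal V=\mathcal V_1\cup\dots\cup\mathcal V_m$. The set $\mathcal V_i$ lists the ways of reading sensor $i$, for example under different contactor settings. Sensor $i$ has a persistent *local fault mode* $z_i\in\mathcal Z_i$. We assume:

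- **(A1)** Given $h$, the modes $z_1,\dots,z_m$ are independent, with laws $\mathbb P[z_i|h]$.
- **(A2)** Given $(h,z_1,\dots,z_m)$ and the past, an action $v\in\mathcal V_i$ returns $y\in\mathcal Y$ with probability $\mathbb P[y|h,z_i,v]$.

The input consists of these probability tables. Put $n=|\mathcal H|\max_i|\mathcal Z_i|$. Running times count real arithmetic operations, including roots and logarithms, and draws from explicit distributions.

A *record* is a finite sequence of action–observation pairs. A policy $\pi$ maps every record to an action or to "stop", possibly at random. Its final record is $\psi_\pi$.

**Definition 1** (Emulation). A policy $\sigma$ *$\varepsilon$-emulates budget $T$* if, for every policy $\pi$ taking at most $T$ actions, some randomized map sends $\psi_\sigma$ to a record $\chi$ such that the laws of $(h,\chi)$ and $(h,\psi_\pi)$ are within $\varepsilon$ in total variation.

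This is a prior-averaged form of Le Cam's comparison of experiments [17]. It removes the need to choose a reward in advance. For every finite decision set $\mathcal A$ and utility $u:\mathcal H\times\mathcal A\to[0,1]$, applying the decision rule of $\pi$ to $\chi$ gives
$$
\mathbb E\max_{a}\mathbb E[u(h,a)\mid\psi_\sigma]\ \ge\ \mathbb E\max_a\mathbb E[u(h,a)\mid\psi_\pi]-\varepsilon. \tag{1}
$$
The left side is attained by the Bayes decision, which requires no knowledge of $\pi$.

**Problem 1.** *Given $T$ and $\varepsilon$, find a polynomial-time policy that $\varepsilon$-emulates budget $T$ with few actions.*

## IV. Preliminaries

Let $d(P,Q)=\sum(\sqrt P-\sqrt Q)^2\in[0,2]$ be the squared Hellinger distance. It is jointly convex, obeys data processing, and $\sqrt d$ is a metric. With $0/0=0$, we use the standard inequalities
$$
\mathrm{TV}^2\le d\le \mathrm{KL},\qquad d(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}\le 2d(P,Q), \tag{2}
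$$
$$
\big|\sqrt{\mathbb E_PZ}-\sqrt{\mathbb E_QZ}\big|\le\sqrt{d(P,Q)}\qquad\text{for }0\le Z\le1. \tag{3}
$$

**Lemma 1** ([10], [11]). *Let $a_j,b_j$, $j\in[k]$, be nonnegative functions on a finite set. Suppose that $P_S=\prod_{j\in S}a_j\prod_{j\notin S}b_j$ is a probability distribution for every $S\subseteq[k]$. Then*
$$
d(P_{[k]},P_\emptyset)\le4\sum_j d(P_{\{j\}},P_\emptyset).
$$

A proof is recalled in Appendix A. Consider two memoryless models, in which action $v$ has outcome law $a_v$ or $b_v$. Taking time steps as the factors shows that the record laws $P_a,P_b$ of a deterministic policy of bounded length satisfy
$$
d(P_a,P_b)\le4\,\mathbb E_{P_b}\sum_t d(a_{v_t},b_{v_t}). \tag{4}
$$

**Definition 2** (Burst). A *burst* $\beta$ is a deterministic policy of bounded length that takes at least one action and uses only one sensor. Write $\tau_\beta$ for its length.

Suppose $\beta$ is run after a record $\psi$. Let $P_h$ be the law of its record $\chi$ given $(h,\psi)$, and $\bar P$ the law given $\psi$. Its *gain* is
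$$
D(\beta)=\sum_h\mathbb P[h|\psi]\,d(P_h,\bar P)=\mathbb E_{\chi\sim\bar P}\,d\big(\mathbb P[h=\cdot\,|\psi,\chi],\ \mathbb P[h=\cdot\,|\psi]\big). \tag{5}
$$

Both expressions equal the distance $d$ between the joint law of $(h,\chi)$ given $\psi$ and the product of its marginals. Hence $D(\beta)\le I(h;\chi\mid\psi)$. Information about the local fault alone earns no gain.

**Definition 3** (Saturation). A record $\psi$ is *$\rho$-saturated* if $D(\beta)\le\rho\,\mathbb E[\tau_\beta\mid\psi]$ for every burst of at most $T$ actions on every sensor.

## V. Active Diagnosis with Local Faults

### A. Overview

Our policy repeatedly looks for a burst whose gain per expected action is at least a threshold $\lambda$. It runs such a burst if it finds one, and stops otherwise. Each burst consumes entropy of $h$, which bounds the total length. When the policy stops, no policy with $T$ actions can learn much more, however it interleaves the sensors.

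The difficulty is to find a burst, which is a decision tree of possibly exponential size. We search instead for its *signature*: the Hellinger distances that it creates between pairs $(h,z_i)$, and its expected length under each pair. From a candidate signature we build bursts that separate distant pairs at successively finer scales. Either one of these bursts has a good rate, or we obtain a linear inequality that separates the candidate from the signatures of all high-rate bursts.

### B. Theoretical Analysis

Proofs are in the appendix. Assumptions (A1) and (A2) are in force unless stated otherwise.

*1) Reduction to One Sensor:*

**Proposition 1.** *Let $\psi$ be $\rho$-saturated and let $\pi$ be a deterministic policy with at most $T$ actions. Let $P_h^\pi$ be the law, given $(h,\psi)$, of the record of a new run of $\pi$. There is a distribution $R$, not depending on $h$, such that*
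$$
\sum_h\mathbb P[h|\psi]\,d(P_h^\pi,R)\le4\rho T .
$$

*2) Finding a Burst:*

**Theorem 1.** *Fix a sensor and a record $\psi$ of positive probability, and let $0<\lambda,\delta\le1/2$. There are a number $\alpha=O(\ln^4(nT/\lambda))$ and a randomized algorithm, with running time polynomial in the input size, $|\psi|$, $T$, $1/\lambda$ and $\ln(1/\delta)$, that returns a burst on this sensor or "none". With probability at least $1-\delta$:*

*(a) a returned burst $\beta$ has at most $B=\lceil2/\lambda\rceil$ actions and satisfies $D(\beta)\ge\lambda\,\mathbb E[\tau_\beta\mid\psi]$;*

*(b) if the answer is "none", every burst $\beta$ of at most $T$ actions on this sensor satisfies $D(\beta)<\alpha\lambda\,\mathbb E[\tau_\beta\mid\psi]$.*

*A burst is returned as a program that computes each action in polynomial time.*

*3) Main Guarantee:*

**Theorem 2.** *Assume (A1) and (A2). Let $T\ge1$, $0<\varepsilon<1$ and $\Lambda=\ln(2nT/\varepsilon)$. There is a randomized policy $\sigma$, with running time polynomial in the input size, $T$ and $1/\varepsilon$, that $\varepsilon$-emulates budget $T$. It always takes at most*
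$$
O\big(T\Lambda^6/\varepsilon^2\big)
$$
*actions, and in expectation at most $1+O(TH\Lambda^4/\varepsilon^2)$. The implied constants are absolute.*

*4) Special Cases:* The reward $f_{\rm I}$ of [1] is the prior mass of the states under which the record is impossible. Let $f_{\rm I}^*$ be its optimal expectation with $T$ actions. Our policy matches it if a small probability of discarding the true state is allowed.

**Corollary 1** (Compatible States). *Run $\sigma$, and let $\hat S$ contain the states for which $\mathbb P[x|\psi_\sigma]/\mathbb P[x]$ exceeds a threshold. Choose the threshold, and randomize ties, so that the true state lies in $\hat S$ with probability $1-\varepsilon$. Then the expected prior mass outside $\hat S$ is at least $f_{\rm I}^*-\varepsilon$.*

**Corollary 2** (Vector-Valued Observations). *Suppose instead that each action returns readings from a fixed set of at most $\kappa$ sensors. Suppose the readings are independent given the hypothesis and the faults, and each obeys (A2). Then Theorem 2 holds with $\kappa T$ in place of $T$ in its bounds.*

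*5) Limits:*

**Proposition 2.** *Let $\varepsilon\le1/40$, $T\ge1$, and let $|\mathcal X|\ge\varepsilon^{-8}$ be a power of two. There is a fault-free instance on which no policy with at most $T\ln|\mathcal X|/(128\varepsilon^2)$ actions $\varepsilon$-emulates budget $T$.*

**Proposition 3.** *Assume the randomized Exponential Time Hypothesis. In the setting of Corollary 2 with $\kappa$ unrestricted, no polynomial-time policy $0.1$-emulates budget $T$ on all instances with $T\cdot\operatorname{polylog}(\text{input size})$ actions. This holds even with two states, no shared faults, four modes per sensor and no noise.*

## VI. Illustrative Example

Add to the system of Section II one fault-free sensor that reports $x$ correctly with probability $1/2+\eta$, where $\eta>0$ is arbitrarily small.

Greedy maximization of information about $x$ uses the weak sensor forever, since a first reading of a contact has no value.

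Greedy maximization of information about $(x,z_1,\dots,z_m)$ assigns $\frac12\ln2\approx0.35$ to an unread contact and about $0.22$ to a second reading. It therefore spends its first $m$ actions on distinct contacts and learns nothing about $x$.

For any fixed budget, a large $m$ and a small $\eta$ leave both rules with success probability arbitrarily close to $1/2$. Theorem 2, with $T=2$, gives success probability at least $3/4-\varepsilon$ with a budget that depends only on $\varepsilon$.

## VII. Conclusions

When sensors fail independently given the hypothesis and are read one at a time, one polynomial-time policy comes within $\varepsilon$ of every policy with $T$ actions, for all $[0,1]$-valued utilities. Its budget overhead is $\varepsilon^{-2}\operatorname{polylog}(nT/\varepsilon)$, whatever the number of sensors and the noise. The constants and the running time are large, and we have not tried to optimize the exponent of the logarithm. We leave open whether Corollary 1 has an analogue that never discards the true state.

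## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Add trivial factors so that $k$ is a power of two. For disjoint $S,S'$ we have $P_SP_{S'}=P_{S\cup S'}P_\emptyset$, and so $d(P_S,P_{S'})=d(P_{S\cup S'},P_\emptyset)$. Since $d$ is a squared Euclidean distance, any sets $S_1,\dots,S_t$ satisfy
$$
\sum_{i<j}d(P_{S_i},P_{S_j})\le t\sum_i d(P_{S_i},P_\emptyset).
$$
A random perfect matching contains each pair with probability $1/(t-1)$. Disjoint sets can therefore be merged in pairs so that $\sum_i d(P_{S_i},P_\emptyset)$ grows by a factor of at most $t/(t-1)$. Start from singletons and use $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

*Proof of Proposition 1.* The likelihood of $\psi$ factors over sensors, so the $z_i$ remain independent given $(h,\psi)$. Hence $P_h^\pi(\chi)=\prod_i a_{i,h}(\chi)$, where
$$
a_{i,h}(\chi)=\sum_{z_i}\mathbb P[z_i|h,\psi]\prod_{t:\,v_t\in\mathcal V_i}\mathbb P[y_t|h,z_i,v_t].
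$$
Put $b_i=\sum_h\mathbb P[h|\psi]\,a_{i,h}$ and $R=\prod_ib_i$. Then $R$ is the record law of $\pi$ when each sensor receives its own independent draw of $(h,z_i)$ from the posterior. Every product mixing factors $a_{i,h}$ and $b_i$ is likewise a record law. Lemma 1 gives
$$
d(P_h^\pi,R)\le4\sum_i d(R_{i,h},R),\qquad R_{i,h}=a_{i,h}\prod_{j\ne i}b_j .
$$

Fix $i$. Let $\omega$ list the outcomes of the first $T$ uses of every action outside $\mathcal V_i$. It has the same law under $R$ and $R_{i,h}$, and is independent of sensor $i$.

Given $\omega$, the policy $\pi$ either never uses sensor $i$, or acts on it as a burst $\beta_\omega$ of at most $T$ actions whose record determines that of $\pi$. Count gain and length as zero in the first case. Convexity, data processing and saturation give
$$
\sum_h\mathbb P[h|\psi]\,d(R_{i,h},R)\le\mathbb E_\omega D(\beta_\omega)\le\rho\,\mathbb E_R[\text{number of actions in }\mathcal V_i].
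$$
Sum over $i$. ∎

### B. Proof of Theorem 1

All probabilities are conditional on $\psi$. Let $p_0$ be the posterior of $\theta=(h,z_i)$. The factorization above computes it in polynomial time. Its support $\Theta$ has at most $n$ elements.

Let $W_{\theta,v}$ be the outcome law of $v\in\mathcal V_i$ under $\theta$, and put $W_{p,v}=\sum_\theta p(\theta)W_{\theta,v}$.

For a burst $\beta$ of at most $T$ actions, with record law $P_\theta$ under $\theta$, define its *signature* by
$$
\Delta_\beta(\theta,\theta')=d(P_\theta,P_{\theta'}),\qquad \ell_\beta(\theta)=\mathbb E[\tau_\beta\mid\theta].
$$
It lies in the convex set $\mathcal K$ of pairs $(\Delta,\ell)$ with $\Delta\in[0,2]^{\Theta\times\Theta}$ symmetric and $\ell\in[1,T]^\Theta$.

*1) Separation Takes Time.* Let $p$ be a distribution on $\Theta$, and let $\mu$ be a symmetric distribution on $\Theta\times\Theta$ with marginal $\mu_1$. Define the *score*
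$$
s(p,\mu)=\max_{v\in\mathcal V_i}\sum_\theta\big(p(\theta)+\mu_1(\theta)\big)\,d(W_{\theta,v},W_{p,v})\ \in[0,4]. \tag{6}
$$

**Lemma 2.** *With $C_0=1024$, every signature satisfies $\mathbb E_\mu\Delta_\beta\le C_0\,s(p,\mu)\,\mathbb E_p\ell_\beta$.*

*Proof.* Write $s=s(p,\mu)$. If $s=0$, all $\theta$ in the support of $\mu_1$ have the same outcome laws, and the left side vanishes. Assume $s>0$.

Let $P_*$ be the record law of $\beta$ in the memoryless model $(W_{p,v})_v$. Let $P'_*$ and $P'_\theta$ be the record laws when $\beta$ is cut after $t_0=\lfloor1/(16s)\rfloor$ actions. The variable $Z=\min(1,16s\tau_\beta)$ and the event $E=\{\tau_\beta>t_0\}$ are determined by the cut record, and $Z=1$ on $E$. Put $\bar Z=\mathbb E_{P_*}Z$.

Since $P_*$ does not depend on $\theta$, we can average (4) over $\theta$. For both $\nu=p$ and $\nu=\mu_1$ this gives
$$
\mathbb E_{\theta\sim\nu}\,d(P'_\theta,P'_*)\le4s\,\mathbb E_{P_*}\min(\tau_\beta,t_0)\le\bar Z/4. \tag{7}
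$$

Take $\nu=p$. By convexity, $d(\sum_\theta p(\theta)P'_\theta,P'_*)\le\bar Z/4$. Then (3) gives
$$
\sqrt{\bar Z}\le\sqrt{16s\,\mathbb E_p\ell_\beta}+\tfrac12\sqrt{\bar Z},
$$
so $\bar Z\le64s\,\mathbb E_p\ell_\beta$.

Next, $P_*(E)\le\bar Z$, and (3) gives $P_\theta(E)\le2\bar Z+2d(P'_\theta,P'_*)$. The full and cut records agree outside $E$, so
$$
d(P_\theta,P_*)\le d(P'_\theta,P'_*)+P_\theta(E)+P_*(E)\le3d(P'_\theta,P'_*)+3\bar Z .
$$
By (7), the average of this over $\mu_1$ is at most $4\bar Z$. The triangle inequality through $P_*$ now gives $\mathbb E_\mu\Delta_\beta\le16\bar Z\le C_0s\,\mathbb E_p\ell_\beta$. ∎

*2) Turning a Candidate into Bursts.* Put $r_j=2^{1-j}$, and let $J$ be the least integer with $r_J\le\lambda$. Thus $r_J>\lambda/2$. Define
$$
K=\ln n+4\ln(1+n^2/\lambda),\qquad A=8C_0K(2+\log_2T),\qquad \alpha=800(J+1)^2A .
$$
Then $\alpha=O(\ln^4(nT/\lambda))$.

Fix any candidate $(\Delta,\ell)\in\mathcal K$, which need not be a signature, and put $\bar\ell=\mathbb E_{p_0}\ell$. The following deterministic routine maintains the posterior $p$ of $\theta$, starting from $p_0$.

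> **Routine.** For levels $j=1,\dots,J$ in turn, repeat the steps below while
> $$\Phi_j(p):=\sum_{(\theta,\theta'):\ \Delta(\theta,\theta')>r_j}\big(p(\theta)p(\theta')\big)^{1/4}>\lambda .$$
>
> 1. Normalize the terms of this sum to a distribution $\mu$ on pairs.
> 2. If $\mathbb E_\mu\Delta>2C_0\,s(p,\mu)\,\mathbb E_p\ell$, *flag* $(p,\mu)$ and abort.
> 3. If $\lceil2AT/\lambda^2\rceil$ actions have been taken in total, *time out* and abort.
> 4. Take an action attaining the maximum in (6), and update $p$.

After an abort, all remaining levels are empty. Let $\beta_j$ be the routine up to the end of level $j$, and $\tau_j$ its length. Each $\beta_j$ is either a burst or always empty. In the latter case its gain is zero.

**Lemma 3.** *We have $\mathbb E\tau_j\le A\bar\ell/r_j$. The probability of a time-out is at most $\lambda$.*

*Proof.* Consider a step of level $j$ with action $v$, and write $e_\theta=d(W_{\theta,v},W_{p,v})$. For $\theta$ in the support of $p$, the update multiplies $p(\theta)$ by $L_\theta=W_{\theta,v}(y)/W_{p,v}(y)$, and $\mathbb E\sqrt{L_\theta}=1-e_\theta/2$.

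Since $(L_\theta L_{\theta'})^{1/4}\le(\sqrt{L_\theta}+\sqrt{L_{\theta'}})/2$, the new value of $\Phi_j$ has expectation at most $\Phi_j(p)(1-\frac12\mathbb E_{\mu_1}e_\theta)$. By Jensen's inequality and $\Phi_j(p)>\lambda$, the quantity $\ln(1+\Phi_j/\lambda)$ drops in expectation by at least $\frac14\mathbb E_{\mu_1}e_\theta$. By (2), the entropy of $p$ drops in expectation by at least $\mathbb E_pe_\theta$.

Hence the potential
$$
\operatorname{Entropy}(p)+4\ln\big(1+\Phi_j(p)/\lambda\big)\ \in[0,K]
$$
drops in expectation by at least the score. From any stopping time onward, the scores of the remaining steps of level $j$ therefore have conditional expected sum at most $K$.

The process $M=\mathbb E_p\ell$ is a martingale in $[1,T]$ that starts at $\bar\ell$. Assign each step to the least integer $b\ge0$ for which $M\le2^b\bar\ell$ just before the step. There are at most $2+\log_2T$ such classes.

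A step of class $b$ can occur only once $M$ has exceeded $2^{b-1}\bar\ell$. By the maximal inequality, this happens with probability at most $2^{1-b}$. A step of level $j$ and class $b$ was not flagged and has $\mathbb E_\mu\Delta>r_j$, so its score is at least $r_j/(2C_02^b\bar\ell)$. The expected number of such steps is thus at most
$$
2^{1-b}\cdot K\cdot\frac{2C_02^b\bar\ell}{r_j}=\frac{4C_0K\bar\ell}{r_j}.
$$
Sum over classes and levels, using $\sum_{j'\le j}1/r_{j'}\le2/r_j$.

Finally, $\mathbb E\tau_J\le2AT/\lambda$, and Markov's inequality bounds the time-out probability. ∎

*3) Bounding the Gain of Every Burst.* Draw $\theta\sim p_0$ and run the routine. Let $\mathcal F_j$ be generated by the record of $\beta_j$, with $\mathcal F_0$ trivial. Let $\mathcal F_{J+1}$ be generated by $\mathcal F_J$ and $\theta$. Write $p_j$ for the law of $\theta$ given $\mathcal F_j$, and $\bar p_j$ for its marginal on $\mathcal H$.

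For $1\le j\le J+1$, draw $\theta'_j\sim p_{j-1}$, independently of $\mathcal F_{J+1}$ given $\mathcal F_{j-1}$. Set
$$
U_j=\sum_h\frac{(\bar p_j(h)-\bar p_{j-1}(h))^2}{\bar p_j(h)+\bar p_{j-1}(h)}\ \in[0,2].
$$
With the candidate held fixed, define a linear function of a matrix $\Delta'$ by
$$
G(\Delta')=6(J+1)\sum_{j=1}^{J+1}\mathbb E\big[U_j\,\Delta'(\theta,\theta'_j)\big].
$$

**Lemma 4.** *Every burst $\beta$ of at most $T$ actions satisfies $D(\beta)\le G(\Delta_\beta)$.*

*Proof.* Fix $h$ with $\bar p_0(h)>0$, and consider the martingale $L_j=\bar p_j(h)/\bar p_0(h)$. Define distributions on the records of $\beta$ by
$$
P^{(j)}=\mathbb E[L_jP_\theta].
$$
Then $P^{(0)}=\bar P$ and $P^{(J+1)}=P_h$.

By the conditional independence of $\theta'_j$,
$$
\mathbb E[L_jP_{\theta'_j}]=\mathbb E[L_{j-1}P_{\theta'_j}]=P^{(j-1)}. \tag{8}
$$
Consequently $P^{(j)}-P^{(j-1)}=\mathbb E[(L_j-L_{j-1})(P_\theta-P_{\theta'_j})]$. At each record of $\beta$, Cauchy–Schwarz gives
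$$
\big(P^{(j)}-P^{(j-1)}\big)^2\le
\mathbb E\Big[\frac{(L_j-L_{j-1})^2}{L_j+L_{j-1}}\big(\sqrt{P_\theta}-\sqrt{P_{\theta'_j}}\big)^2\Big]\;
\mathbb E\Big[(L_j+L_{j-1})\big(\sqrt{P_\theta}+\sqrt{P_{\theta'_j}}\big)^2\Big].
$$
By (8), the last factor is at most $2(P^{(j)}+3P^{(j-1)})\le6(P^{(j)}+P^{(j-1)})$. Divide by $P^{(j)}+P^{(j-1)}$, sum over records and apply (2):
$$
d(P^{(j)},P^{(j-1)})\le6\,\mathbb E\Big[\frac{(L_j-L_{j-1})^2}{L_j+L_{j-1}}\,\Delta_\beta(\theta,\theta'_j)\Big].
$$
The triangle inequality gives $d(P_h,\bar P)\le(J+1)\sum_jd(P^{(j)},P^{(j-1)})$. Averaging over $h\sim\bar p_0$ turns the fraction into $U_j$. ∎

**Lemma 5.** *Suppose that a flag has probability at most $\lambda$, and that $D(\beta_j)\le4\lambda\,\mathbb E\tau_j$ for all $j\le J$. Then the candidate satisfies $G(\Delta)\le\alpha\lambda\bar\ell/2$.*

*Proof.* Given $\mathcal F_{j-1}$, the pair $(\theta,\theta'_j)$ has law $p_{j-1}\otimes p_{j-1}$. If $j\ge2$ and there was no abort through level $j-1$, then $\Delta(\theta,\theta'_j)>r_{j-1}$ has conditional probability at most $\Phi_{j-1}(p_{j-1})\le\lambda$. For $j=1$ this event is empty, since $r_0=2$.

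An abort has probability at most $2\lambda$, and $U_j\Delta\le4$. Hence
$$
\mathbb E[U_j\Delta(\theta,\theta'_j)]\le r_{j-1}\mathbb EU_j+12\lambda .
$$

For $j\le J$, we use (2), the triangle inequality through $\bar p_0$, (5) and data processing. With $D(\beta_0)=0$, they give
$$
\mathbb EU_j\le2\,\mathbb E\,d(\bar p_j,\bar p_{j-1})\le4D(\beta_j)+4D(\beta_{j-1})\le8D(\beta_j).
$$
By the hypothesis and Lemma 3, $r_{j-1}\mathbb EU_j\le64A\lambda\bar\ell$. For the last term, $r_J\mathbb EU_{J+1}\le2\lambda$.

Since $A\bar\ell\ge14$, each of the $J+1$ expectations in $G(\Delta)$ is at most $65A\lambda\bar\ell$. Thus $G(\Delta)\le390(J+1)^2A\lambda\bar\ell\le\alpha\lambda\bar\ell/2$. ∎

*4) The Search.* Start from any candidate $\xi=(\Delta,\ell)\in\mathcal K$, and perform at most
$$
I_{\max}=1+\big\lceil64\alpha^2(4n^2+nT^2)/\lambda^2\big\rceil
$$
iterations. Each iteration *simulates* the routine many times, taking no physical measurement. We use enough simulations that the following hold together with probability at least $1-\delta/I_{\max}$:

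- if a flag has probability greater than $\lambda$, some simulation is flagged;
- each $D(\beta_j)-3\lambda\mathbb E\tau_j=\mathbb E[d(\bar p_j,\bar p_0)-3\lambda\tau_j]$ is estimated within $\lambda$;
- each coefficient of $G$ is estimated within $\lambda/(2n^2)$, so the empirical function $\hat G$ is within $\lambda$ of $G$ on $\mathcal K$.

All sampled quantities are polynomially bounded. By Hoeffding's inequality, polynomially many simulations suffice. From now on, assume that these events hold in every iteration.

An iteration then applies the first case that fits.

1. If some simulation flagged $(p,\mu)$, set $g(\Delta',\ell')=C_0s(p,\mu)\,\mathbb E_p\ell'-\mathbb E_\mu\Delta'$.
2. If some nonempty $\beta_j$ has a nonnegative estimate of $D(\beta_j)-3\lambda\mathbb E\tau_j$, return $\beta_j$ cut after $B$ actions.
3. Otherwise, set $g(\Delta',\ell')=\hat G(\Delta')-\alpha\lambda\,\mathbb E_{p_0}\ell'$.

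In cases 1 and 3, identify $g$ with its coefficient vector, symmetrized in the pair coordinates. Replace $\xi$ by $\xi+\lambda g/(16\alpha^2)$, and clip each coordinate to its allowed interval. If no burst is returned in $I_{\max}$ iterations, answer "none".

*Proof of (a).* In case 2 we have $\mathbb E\tau_j\ge1$, so $D(\beta_j)\ge2\lambda\mathbb E\tau_j$. By the second form of (5), cutting loses a gain of at most
$$
2\,\mathbb P[\tau_j>B]\le2\,\mathbb E\tau_j/B\le\lambda\,\mathbb E\tau_j .
$$
Cutting does not increase the length, so (a) follows.

*Proof of (b).* Suppose some burst of at most $T$ actions has gain at least $\alpha\lambda$ times its expected length. Let $\xi^*\in\mathcal K$ be its signature.

In case 1, Lemma 2 gives $g(\xi^*)\ge0$, while the flag gives $g(\xi)<-\frac12\mathbb E_\mu\Delta<-\lambda/4$.

In case 3, the hypotheses of Lemma 5 hold, so $g(\xi)\le\lambda-\alpha\lambda/2$. Lemma 4 gives $g(\xi^*)\ge-\lambda$.

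In both cases $g(\xi^*)-g(\xi)\ge\lambda/4$. Also $\|g\|_2\le2\alpha$, because $\|g\|_1$ is at most $4C_0+1$ in case 1 and at most $12(J+1)^2+\alpha\lambda$ in case 3.

Clipping cannot increase the distance to $\xi^*$. Each update therefore reduces $\|\xi-\xi^*\|_2^2$ by at least
$$
2\cdot\frac{\lambda}{16\alpha^2}\cdot\frac\lambda4-\Big(\frac{\lambda}{16\alpha^2}\Big)^2(2\alpha)^2=\frac{\lambda^2}{64\alpha^2}.
$$
This squared distance starts at no more than $4n^2+nT^2$. So $I_{\max}$ updates are impossible, and a burst is returned. ∎

### C. Proofs of Theorem 2 and Corollaries 1–2

*The policy.* Let $\lambda=c\,\varepsilon^2/(T\Lambda^4)$. Since $\ln(nT/\lambda)\le6\Lambda+\ln(1/c)$, a sufficiently small absolute constant $c$ ensures $\lambda\le1/2$ and $\alpha\lambda T\le\varepsilon^2/16$. Put
$$
a=\Big\lceil\frac{2\ln|\mathcal H|}{\lambda}\Big\rceil,\qquad k=\Big\lceil\log_2\frac4\varepsilon\Big\rceil,\qquad N=k(a+B)+B,\qquad \delta=\frac{\varepsilon}{4m(N+1)^2}.
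$$

The policy $\sigma$ works in stages. It stops if more than $N-B$ actions have been used. Otherwise it calls the algorithm of Theorem 1 on every sensor. It runs one returned burst, or stops if all answers are "none". It runs in polynomial time and takes at most $N=O(T\Lambda^6/\varepsilon^2)$ actions.

*Length.* There are at most $m(N+1)$ calls. Hence some call violates (a) or (b) with probability at most $\varepsilon/(4(N+1))$. Let $S$ count the actions taken before the first such error, or all actions if there is none.

The internal randomness of $\sigma$ carries no information about $(h,z_1,\dots,z_m)$ beyond the record. A stage without error therefore reduces the posterior entropy of $h$, in expectation, by
$$
I(h;\chi\mid\psi)\ge D(\beta)\ge\lambda\,\mathbb E[\tau_\beta\mid\psi].
$$
Thus $\mathbb ES\le H/\lambda$, and the expected total length is at most $1+H/\lambda$.

By the same argument, from any stage boundary the expected remainder of $S$ is at most $\ln|\mathcal H|/\lambda$. The remainder exceeds $a$ with conditional probability at most $1/2$. When it does, a stage boundary past those $a$ actions is reached within $a+B$ actions. Iterating gives
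$$
\mathbb P[S>k(a+B)]\le2^{-k}\le\varepsilon/4 .
$$
With probability at least $1-\varepsilon/2$, the policy therefore stops on correct answers of "none". In that event $\psi_\sigma$ is $\alpha\lambda$-saturated.

*Emulation.* By convexity of total variation, it suffices to treat deterministic $\pi$. Run $\pi$ on the same $(h,z_1,\dots,z_m)$ as $\sigma$, with fresh noise. Then $(h,\psi_\pi)$ has its usual law. Given $\psi_\sigma=\psi$, its law is $\mathbb P[h|\psi]P_h^\pi$.

Draw $\chi$ from the distribution $R$ constructed in the proof of Proposition 1, which is defined for every $\psi$. If $\psi$ is $\alpha\lambda$-saturated, then (2), Jensen's inequality and Proposition 1 bound the conditional total variation between $(h,\chi)$ and $(h,\psi_\pi)$ by $\sqrt{4\alpha\lambda T}\le\varepsilon/2$. The other records contribute at most $\varepsilon/2$. ∎

*Proof of Corollary 1.* Emulate a policy that attains $f_{\rm I}^*$, and report the states compatible with the emulated record. By Definition 1, this set contains the true state with probability at least $1-\varepsilon$, and its expected prior mass is at most $1-f_{\rm I}^*+\varepsilon$.

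Any rule for reporting a set is a test on pairs $(x,\psi_\sigma)$. Its coverage is the acceptance probability under the joint law. Its expected prior mass is the acceptance probability under the product of the marginals. By the Neyman–Pearson lemma, the stated threshold rule minimizes the latter subject to coverage at least $1-\varepsilon$. ∎

*Proof of Corollary 2.* Split each action into at most $\kappa$ actions, each of which keeps one reading and discards the others. The split model satisfies (A1) and (A2), and each of its actions costs one original action. Any original policy with $T$ actions is reproduced by a split policy with at most $\kappa T$ actions. Apply Theorem 2 to the split model. ∎

### D. Proofs of Propositions 2–3

*Proof of Proposition 2.* Let $x$ be uniform on $\mathcal X=\mathbb F_2^k$, and put $\phi_v(x)=(-1)^{\langle v,x\rangle}$. Each nonzero $v\in\mathbb F_2^k$ is an action returning $y=\pm1$ with mean $\gamma\phi_v(x)$, where $\gamma=8\varepsilon/\sqrt T$. Utility $u_v$ is $1$ for a correct guess of $\phi_v(x)$ and $0$ otherwise. Let $\mathbb E_0$ denote expectation when all observations are fair signs.

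Repeat $v$ for $T$ steps, and guess the sign of the sum $Y$, breaking ties at random. When $\phi_v(x)=1$, the likelihood ratio is $\prod_t(1+\gamma y_t)=1+\gamma Y+Z$, where
$$
\mathbb E_0Z^2=(1+\gamma^2)^T-1-T\gamma^2\le(8\varepsilon)^4 .
$$
Also $\mathbb E_0|Y|\ge\sqrt{T/2}$ by [18]. The success probability is thus at least
$$
\tfrac12+\tfrac12\big(8\varepsilon/\sqrt2-64\varepsilon^2\big)\ge\tfrac12+2\varepsilon .
$$

Now take any policy with at most $N\le\ln|\mathcal X|/(2\gamma^2)$ actions. Its likelihood ratios $L_x$ against fair signs satisfy $\mathbb E_0L_x^2\le(1+\gamma^2)^N\le|\mathcal X|^{1/2}$. Therefore
$$
\mathbb E\sum_x\mathbb P[x|\psi]^2\le\frac{\mathbb E_0\max_xL_x}{|\mathcal X|}\le\frac{\big(\sum_x\mathbb E_0L_x^2\big)^{1/2}}{|\mathcal X|}\le|\mathcal X|^{-1/4}\le\varepsilon^2 .
$$
By Parseval's identity, the left side is the average over all $v$ of $\mathbb E\big[\mathbb E[\phi_v(x)|\psi]^2\big]$. The term $v=0$ equals $1$, so some nonzero $v$ has a term of at most $\varepsilon^2$. For that $v$, the policy succeeds with probability at most $\frac12+\frac\varepsilon2$, which violates (1). ∎

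*Proof of Proposition 3.* Manurangsi [19] proves that, under the Exponential Time Hypothesis and for some constant $c>0$, no polynomial-time algorithm distinguishes the following cases for a graph on $M$ vertices and an integer $k$:

- the graph has a $k$-clique;
- every $k$ vertices span at most $\eta\binom k2$ edges, where $\eta=M^{-1/(\log\log M)^c}$.

Under the randomized hypothesis, the same reduction excludes randomized algorithms. We may assume $k\ge10$.

Let $x=\pm1$ be uniform. Each edge is a sensor whose fault mode consists of two signs, one per endpoint. Given $x$, each sign is uniform, and their product has mean $5x/k$. Each vertex is an action that reads its own sign from every incident sensor. Set $T=k$.

If there is a $k$-clique, reading it reveals $\binom k2\ge k^2/4$ independent products. By Hoeffding's inequality, their majority equals $x$ with probability at least $1-e^{-25/8}>0.95$.

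In the second case, averaging over $k$-subsets shows that any $bk$ vertices, with $b\ge1$, span at most $\eta b^2k^2/2$ edges. Compare the record of a policy with at most $bk$ actions, given $x$, with its record when all signs are independent and fair. Only the second sign of an edge contributes to the KL divergence, and it contributes at most $25/k^2$. The total is at most $13\eta b^2$, which tends to zero for polylogarithmic $b$. The success probability is then $1/2+o(1)$.

A policy as in the proposition, followed by the Bayes decision, would succeed with probability at least $0.85$ in the first case. That decision is computable in polynomial time, so simulating the policy would distinguish the two cases. ∎
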